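# A Short Proof and a Correction of the Error Bound for Private Collaborative Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the worst-case mean-squared error (MSE) bound of Saha, Seif, Yemini, Goldsmith and Poor for PriCER, an algorithm for private mean estimation over links that fail at random. One telescoping identity splits the estimation error into four orthogonal parts, and every term of the bound can be read off from their squared norms. The bound as printed is false for some weights, because it allows the biases of different nodes to cancel. We prove it for all weights after making the smallest possible correction to its bias term. We also prove the printed bound, with equality, in every instance in which it is true.

**Index Terms.** Distributed mean estimation, collaborative relaying, intermittent connectivity, variance decomposition.

## I. Introduction

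A parameter server (PS) that averages vectors held by wireless nodes misses the data of any node whose uplink is blocked. Collaborative relaying [3], [4] addresses this by having each node forward a weighted sum of the vectors that it hears from its neighbors. The PriCER algorithm [1], [2] also adds Gaussian noise to each shared vector to protect its owner. The weights and noise levels are chosen by minimizing an MSE bound, so this bound is the basis of the design.

For weights that make the estimate unbiased, the bound appears in [3, Thm. 3.2] without noise and in [2, Thm. 3.2] with a common noise level. Our subject is the main estimation theorem of [1], its Thm. III.1, which allows arbitrary non-negative weights and link-dependent noise. All references to [1] are to the arXiv version of June 2024. Its privacy guarantees are separate results, which we neither use nor reprove.

The only proof of this theorem known to us, [1, App. A], follows [3] and groups the error by the node that owns the data. The resulting terms are correlated. Their diagonal and off-diagonal second moments are computed separately, by sorting products of four link variables according to which indices coincide. Terms are then added and subtracted to complete the sums, and the two computations are merged.

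We group the error by its source of randomness instead: uplinks, node-node links, and noise. The parts are then orthogonal, and no terms have to be cancelled or recombined. This device is classical. It is the law of total variance, as applied to estimators of Horvitz–Thompson type [5] in two-stage survey sampling [6]. See also [7], which works directly with the second-stage errors, and [8], which treats intersections of independent samples. Here the relays play the role of first-stage units.

The printed statement cannot be proved for all weights, since it fails on a network of two nodes. Its proof replaces inner products of data vectors by an upper bound, including in terms whose coefficients may be negative. The unbiased results of [2], [3] are not affected by this step. To find exactly when the printed statement holds, we use the Laplacian optimality criterion familiar from synchronization problems [9], [10, §2], and include its short proof.

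### A. Main Contributions

- We give a short, self-contained proof of the MSE bound for all weights, with a corrected bias term. It gives the printed bound whenever no two nodes have biases of opposite signs.
- We show that a correction is necessary and that no smaller bias term works.
- We give a necessary and sufficient condition for the printed bound to hold.

### B. Paper Organization

The model is recalled in §II. The results are stated and discussed in §III, and §IV concludes. App. A contains the entire proof of the main theorem. Apps. B and C concern only its sharpness and the range of the printed bound.

## II. System Model for Private Relaying

Node $i\in[n]$ holds a vector $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|\le R$, where $R>0$. The PS wants to estimate $\overline{\mathbf x}=\frac1n\sum_i\mathbf x_i$. We write $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$, and node indices in sums range over $[n]$.

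### A. Communication model

The uplink of node $j$ has state $\tau_j\sim\mathrm{Ber}(p_j)$. The link $i\to j$ has state $\tau_{ij}\sim\mathrm{Ber}(p_{ij})$, with $p_{ii}=1$. Distinct uplinks are uncorrelated. So are distinct node-node links, except that the two directions between a pair of nodes need only satisfy
$$\mathrm E_{\{i,j\}}\triangleq\mathbb E[\tau_{ij}\tau_{ji}]\ge p_{ij}p_{ji}.$$

### B. Noise model

The message from $i$ to $j$ carries noise $\mathbf n_{ij}\sim\mathcal N(\mathbf 0,\sigma_{ij}^2\mathbf I_d)$. Noises of distinct ordered pairs are uncorrelated. The three families $(\tau_j)$, $(\tau_{ij})$ and $(\mathbf n_{ij})$ are mutually independent. All these conditions hold in the model of [1], where independence is used in the joint sense to factor expectations of products.

### C. The PriCER estimate

Given weights $\alpha_{ij}\ge0$, node $i$ sends $\alpha_{ij}\mathbf x_i+\mathbf n_{ij}$ to each node $j$, itself included. Each node forwards the sum of what it receives, and the PS outputs
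$$\widehat{\mathbf x}=\frac1n\sum_{i,j}\tau_j\tau_{ij}\,(\alpha_{ij}\mathbf x_i+\mathbf n_{ij}).\tag{1}$$
The MSE and its worst-case value are
$$\mathcal E(\mathbf X)\triangleq\mathbb E\|\widehat{\mathbf x}-\overline{\mathbf x}\|^2,\qquad \mathcal E_*\triangleq\sup_{\|\mathbf x_1\|,\dots,\|\mathbf x_n\|\le R}\mathcal E(\mathbf X).$$

## III. Estimation Error Analysis

The expected weight of node $i$ at the PS is $S_i\triangleq\sum_jp_jp_{ij}\alpha_{ij}$. Its bias is $b_i\triangleq S_i-1$, and the total bias is $\beta\triangleq\sum_i|b_i|$. Define
$$u_{ij}\triangleq p_jp_{ij}(1-p_{ij})\alpha_{ij}^2,\qquad w_{ij}\triangleq p_ip_j\big(\mathrm E_{\{i,j\}}-p_{ij}p_{ji}\big)\alpha_{ij}\alpha_{ji}.$$
These numbers are non-negative and vanish for $i=j$. Let
$$V\triangleq\sum_jp_j(1-p_j)\Big(\sum_ip_{ij}\alpha_{ij}\Big)^2+\sum_{i,j}(u_{ij}+w_{ij}).$$
In this notation, the **topology-induced variance** and the **privacy-induced variance** of [1] are
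$$\sigma_{\rm tiv}^2=\frac{R^2}{n^2}\Big[V+\Big(\sum_ib_i\Big)^2\Big],\qquad \sigma_{\rm pr}^2=\frac d{n^2}\sum_{i,j}p_jp_{ij}\sigma_{ij}^2,$$
and [1, Thm. III.1] asserts that
$$\mathcal E_*\le\sigma_{\rm tiv}^2+\sigma_{\rm pr}^2.\tag{2}$$

**A counterexample to (2):** Take $n=2$, $p_1=p_2=1$ and no noise. Let $\alpha_{11}=2$ and let all other weights be zero. Then $V=0$ and $(b_1,b_2)=(1,-1)$, so the right side of (2) is $0$. However, $\widehat{\mathbf x}=\mathbf x_1$, so data with $\mathbf x_2=-\mathbf x_1$ and $\|\mathbf x_1\|=R$ give $\mathcal E(\mathbf X)=R^2$.

### A. The error bound

Our main result replaces $\sum_ib_i$ by $\sum_i|b_i|$ and leaves every other term of (2) unchanged.

**Theorem III.1 [MSE of PriCER].** *For all data,*
$$\mathcal E(\mathbf X)=\frac1{n^2}\Big[Q(\mathbf X)+\Big\|\sum_ib_i\mathbf x_i\Big\|^2\Big]+\sigma_{\rm pr}^2,\tag{3}$$
*where*
$$Q(\mathbf X)\triangleq\sum_jp_j(1-p_j)\Big\|\sum_ip_{ij}\alpha_{ij}\mathbf x_i\Big\|^2+\sum_{i,j}\big(u_{ij}\|\mathbf x_i\|^2+w_{ij}\,\mathbf x_i^\top\mathbf x_j\big)$$
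*is non-negative. Moreover,*
$$\sigma_{\rm tiv}^2+\sigma_{\rm pr}^2\;\le\;\mathcal E_*\;\le\;\frac{R^2}{n^2}\big(V+\beta^2\big)+\sigma_{\rm pr}^2.\tag{4}$$
*In particular, (2) holds with equality if $S_i\le1$ for all $i$, or if $S_i\ge1$ for all $i$.*

The proof is in App. A. An expression equivalent to (3) is reached near the end of the calculation in [1, App. A], so what is new about (3) is its derivation. The left inequality in (4) shows that the printed expression is always a *lower* bound on the worst-case MSE.

### B. Sharpness of the correction

The next result, proved in App. B, shows that the correction gives up no more than it must.

**Corollary III.2 [Optimal bias term].** *In every instance,*
$$\mathcal E_*\ge\frac{R^2}{n^2}\max\{V,\beta^2\}+\sigma_{\rm pr}^2,\tag{5}$$
*so the upper bound in (4) is at most $2\mathcal E_*$. Furthermore, suppose that $f:[0,\infty)^n\to\mathbb R$ satisfies*
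$$\mathcal E_*\le\frac{R^2}{n^2}\big[V+f(S_1,\dots,S_n)\big]+\sigma_{\rm pr}^2$$
*for all link probabilities, weights and noise levels. Then $f(S_1,\dots,S_n)\ge\big(\sum_i|S_i-1|\big)^2$ everywhere.*

The correction can matter for optimized weights. For $n=10$ and no bias regularization, [1, Table I] reports $\beta=12.799$ with an MSE value of $0.0449$. By (5), weights with this total bias have $\mathcal E_*>1.63R^2$, whereas the constant estimate $\mathbf 0$ has worst-case MSE $R^2$. The regularized entries of that table have $\beta\le0.4125$, and for them the correction adds less than $0.002R^2$.

### C. Exact range of the printed bound

Inequality (2) may still hold when some biases have opposite signs. For $i\ne l$ and $\boldsymbol\theta\in\mathbb R^n$, let
$$M_{il}\triangleq b_ib_l+w_{il}+\sum_jp_j(1-p_j)p_{ij}p_{lj}\alpha_{ij}\alpha_{lj},\qquad D(\boldsymbol\theta)\triangleq\sum_{i<l}M_{il}(\theta_i-\theta_l)^2.$$
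Thus $D$ is the Laplacian form of the graph with signed edge weights $M_{il}$. The following criterion is proved in App. C.

**Corollary III.3 [Validity of (2)].** *For $d\ge2$, inequality (2) holds if and only if $D\ge0$ on $\mathbb R^n$. For $d=1$, it holds if and only if $D\ge0$ on $\{-1,1\}^n$. Whenever it holds, it is an equality.*

## IV. Conclusions

Centering the uplinks and the node-node links in turn reduces the error analysis of PriCER to the Pythagorean theorem. The variance terms of [1, Thm. III.1] come out unchanged. Its bias term must in general be replaced by $\beta^2$, the square of the quantity that [1] already uses as a regularizer. The original expression is a valid upper bound exactly when identical data of norm $R$ are a worst case.

## References

[1] R. Saha, M. Seif, M. Yemini, A. J. Goldsmith, and H. V. Poor, "Privacy preserving semi-decentralized mean estimation over intermittently-connected networks," arXiv:2406.03766, 2024.

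[2] R. Saha, M. Seif, M. Yemini, A. J. Goldsmith, and H. V. Poor, "Collaborative mean estimation over intermittently connected networks with peer-to-peer privacy," in *Proc. IEEE International Symposium on Information Theory*, 2023, pp. 174–179; arXiv:2303.00035.

[3] R. Saha, M. Yemini, E. Ozfatura, D. Gündüz, and A. J. Goldsmith, "ColRel: Collaborative relaying for federated learning over intermittently connected networks," in *NeurIPS Workshop on Federated Learning: Recent Advances and New Challenges*, 2022.

[4] M. Yemini, R. Saha, E. Ozfatura, D. Gündüz, and A. J. Goldsmith, "Robust federated learning with connectivity failures: A semi-decentralized framework with collaborative relaying," arXiv:2202.11850, 2022.

[5] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *Journal of the American Statistical Association*, vol. 47, pp. 663–685, 1952.

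[6] W. G. Cochran, *Sampling Techniques*, 3rd ed. Wiley, 1977.

[7] P. Knottnerus, "Simple derivations of variance formulas in two-stage simple random sampling," Statistics Netherlands, Discussion paper 201128, 2011.

[8] Y. Tillé and A.-A. Vallée, "Revisiting variance decomposition when independent samples intersect," *Statistics and Probability Letters*, vol. 130, pp. 71–75, 2017.

[9] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," arXiv:1411.3272, 2014.

[10] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv:2503.18801, 2025.

## Appendix A. Orthogonal Decomposition of the Error: Proof of Thm. III.1

Substituting $\tau_j\tau_{ij}=p_jp_{ij}+(\tau_j-p_j)p_{ij}+\tau_j(\tau_{ij}-p_{ij})$ in the data terms of (1) gives
$$n(\widehat{\mathbf x}-\overline{\mathbf x})=\underbrace{\sum_ib_i\mathbf x_i}_{\mathbf T_0}+\underbrace{\sum_j(\tau_j-p_j)\sum_ip_{ij}\alpha_{ij}\mathbf x_i}_{\mathbf T_1}+\underbrace{\sum_{i\ne j}\tau_j(\tau_{ij}-p_{ij})\alpha_{ij}\mathbf x_i}_{\mathbf T_2}+\underbrace{\sum_{i,j}\tau_j\tau_{ij}\mathbf n_{ij}}_{\mathbf T_3}.$$

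Order the three independent families as uplinks, node-node links, noises. For $k=1,2,3$, averaging over the $k$th family sends $\mathbf T_k$ to zero, and $\mathbf T_0,\dots,\mathbf T_{k-1}$ do not involve that family. The four parts are therefore orthogonal, so $n^2\mathcal E(\mathbf X)=\sum_{k=0}^3\mathbb E\|\mathbf T_k\|^2$.

Now expand $\|\mathbf T_k\|^2$ and again average over the $k$th family first. Its members are uncorrelated, apart from the pairs $\tau_{ij},\tau_{ji}$. The only surviving terms are thus the squares and, in $\mathbf T_2$, the product of summand $(i,j)$ with summand $(j,i)$. Using $\mathbb E[\tau_j^2]=p_j$ and $\mathbb E[\tau_i\tau_j]=p_ip_j$ for $i\neq j$, we get
$$\begin{aligned}
\mathbb E\|\mathbf T_1\|^2&=\sum_jp_j(1-p_j)\Big\|\sum_ip_{ij}\alpha_{ij}\mathbf x_i\Big\|^2,\\
\mathbb E\|\mathbf T_2\|^2&=\sum_{i\ne j}\big(u_{ij}\|\mathbf x_i\|^2+w_{ij}\,\mathbf x_i^\top\mathbf x_j\big),\\
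\mathbb E\|\mathbf T_3\|^2&=d\sum_{i,j}p_jp_{ij}\sigma_{ij}^2=n^2\sigma_{\rm pr}^2.
\end{aligned}$$
This proves (3), with $Q(\mathbf X)=\mathbb E\|\mathbf T_1\|^2+\mathbb E\|\mathbf T_2\|^2\ge0$.

The form $Q$ is a combination of the inner products $\mathbf x_i^\top\mathbf x_l\le R^2$, with non-negative coefficients that sum to $V$. Hence $Q(\mathbf X)\le R^2V$. The triangle inequality gives $\|\mathbf T_0\|\le R\beta$, and the upper bound in (4) follows. The lower bound is the value of (3) when all the $\mathbf x_i$ equal one vector of norm $R$. The two bounds coincide when no two $b_i$ have opposite signs. ∎

## Appendix B. Optimality of the Bias Term: Proof of Cor. III.2

Fix a unit vector $\mathbf e$ and take $\mathbf x_i=R\,\mathrm{sign}(b_i)\,\mathbf e$. Since $Q\ge0$, identity (3) gives $\mathcal E_*\ge R^2\beta^2/n^2+\sigma_{\rm pr}^2$. Together with the lower bound in (4), this proves (5). The factor of two follows from $V+\beta^2\le2\max\{V,\beta^2\}$.

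Given any $S_1,\dots,S_n\ge0$, choose $p_i=1$ and $\alpha_{ii}=S_i$ for all $i$, and $\alpha_{ij}=0$ for $i\ne j$. This instance has the prescribed expected weights and has $V=0$. Thus (5) forces $f(S_1,\dots,S_n)\ge\beta^2$. ∎

## Appendix C. Validity of the Printed Bound: Proof of Cor. III.3

The bracket in (3) is a non-negative quadratic form in $\mathbf X$, hence convex. Its maximum over the product of balls is therefore attained with $\|\mathbf x_i\|=R$ for all $i$.

For such data, $2\mathbf x_i^\top\mathbf x_l=2R^2-\|\mathbf x_i-\mathbf x_l\|^2$. For $i<l$, the total coefficient of $\mathbf x_i^\top\mathbf x_l$ in the bracket is $2M_{il}$. Comparing with identical data of norm $R$ yields
$$\mathcal E(\mathbf X)=\sigma_{\rm tiv}^2+\sigma_{\rm pr}^2-\frac1{n^2}\sum_{i<l}M_{il}\|\mathbf x_i-\mathbf x_l\|^2.\tag{6}$$
So (2) holds if and only if the sum in (6) is non-negative for all data of norm $R$. For $d=1$, this is the stated condition.

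Let $d\ge2$. If $D\ge0$ on $\mathbb R^n$, then applying this to each coordinate shows that the sum is non-negative. Conversely, given $\boldsymbol\theta\in\mathbb R^n$, take $\mathbf x_i=R(\cos t\theta_i,\sin t\theta_i,0,\dots,0)$. The sum divided by $R^2t^2$ tends to $D(\boldsymbol\theta)$ as $t\to0$, so (2) implies $D(\boldsymbol\theta)\ge0$.

Finally, whenever (2) holds, the lower bound in (4) makes it an equality. ∎
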